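\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Repayment Equilibria on Sampled Networks:\\
A Short Proof of Convergence and Nondegenerate Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ek-graphon} compares a strategic repayment game on a directed graphon
with the finite games drawn from it by Sparsemax--Dirichlet sampling. If the
kernel and bank characteristics are bounded, positive debts are bounded away
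from zero and the Dirichlet concentration tends to infinity, then almost
surely all finite equilibria approach the equilibrium set of the sharpened
graphon. Each graphon equilibrium with strict margins and an invertible
interior equation is also a limit of exact finite equilibria. We give a short,
self-contained proof of both theorems under the original hypotheses. An
\(L^1\) inequality replaces the estimation of Sparsemax thresholds.
Chebyshev's inequality and a count of bad rows replace the exponential moment
bounds for Dirichlet weights. Solving for the residual of the equilibrium
equation removes the truncation and the remainder estimate from the
fixed-point step. The method also allows strict margins to be relaxed to the
condition that almost no debtor is exactly at a clipping threshold.
\par\medskip
\noindent(JEL C62, C72, D85, G21)\par
\noindent\textit{Keywords:} directed graphons, financial networks, network
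sampling, multiple equilibria, Sparsemax, Dirichlet weights.
\end{abstract}

\section{Introduction}

A payment freeze in a continuum model matters only if large finite networks
can freeze too. In the settlement game of \citet{ek-finite}, a bank that
expects to be paid less holds more cash and pays less itself, so several
equilibria can coexist. \citet{ek-graphon} poses this game on a bounded
directed graphon and samples finite networks from it. Sparsemax sets each
debtor's mean allocation across creditors, and a Dirichlet draw with
concentration \(\gamma_n\) perturbs it. The main results of that paper, its
Theorems~5 and~6, concern the case \(\gamma_n\to\infty\). Finite equilibria
then approach the graphon equilibrium set, and graphon equilibria with strict
margins and an invertible interior equation have exact finite counterparts.

How much machinery do these two results need? We restate them as
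Theorems~\ref{thm:limit} and~\ref{thm:persist} and prove them from the
definitions. As in the original, the kernel need not be continuous, the
response need not be a contraction and \(\gamma_n\) may grow arbitrarily
slowly. We keep El Kaissi's outline, which is to approximate the best response
uniformly and then use compactness and Schauder's theorem. The three technical
steps in that outline are each replaced by an argument of a few lines.

The first step concerns Sparsemax. The original proof establishes
concentration in every row and then locates each empirical threshold by
bounding the slope of its defining equation. We never locate a threshold. Two
probability densities obtained by thresholding are within twice the \(L^1\)
distance of their inputs, whatever the thresholds are.

The second step concerns the Dirichlet noise. The original proof passes to
gamma variables, bounds their moment generating functions, takes a union bound
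over cuts and takes another to restore the row sums. We use only a variance.
Against a fixed sign vector, each row is inaccurate with probability
\(O(1/\gamma_n)\). The chance that a fixed fraction of the independent rows is
inaccurate is therefore smaller than any exponential in \(n\), which pays for
all sign vectors at once.

The third step is the construction of an exact equilibrium. The original
Newton-type map can leave the bounded set on which the sampled response is
controlled. Its inputs are therefore truncated, and the resulting quadratic
error must be estimated. We take the residual of the continuum equation as the
unknown. The corresponding profile is bounded automatically, and there is no
error term.

Proposition~\ref{prop:ties} uses the last argument to weaken the margin
condition. We do not revisit the finite-sample bounds, bank-level rates or
fixed-concentration limits of \citet{ek-graphon}. Some of the estimates that
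we avoid are also used there for those further results.

\paragraph{Related literature.}
The closest work is \citet{ek-graphon}, to which the graphon model, the
sampler and Theorems~\ref{thm:limit} and~\ref{thm:persist} are due.
\citet{po} approximate sampled network games by graphon games with a unique
equilibrium. \citet{rp} allow several equilibria and obtain approximate finite
equilibria near each of them. \citet{bhw} obtain exact steady states near a
nondegenerate graphon steady state. They use a Newton-type iteration and
assume smooth interactions and uniformly convergent degrees.

Our ingredients have familiar antecedents. Lemma~\ref{lem:sort} is a directed
version, for bounded kernels, of Theorem~2.14(a) of \citet{bccz}. We follow
their step-function approximation and El Kaissi's use of bounded differences.
Lemma~\ref{lem:sparse} is a variant of the observation of \citet{ct} that maps
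preserving order and mass are nonexpansive in \(L^1\). The count in
Lemma~\ref{lem:noise} is the usual union bound for a binomial tail.
Proposition~\ref{prop:ties} uses the standard contraction proof of the inverse
function theorem.

\section{The repayment game}
\label{sec:game}

This section and the next recall the setting of \citet{ek-graphon}. Write
\([r]_+=\max\{r,0\}\) and \(\clip(r)=\min\{1,[r]_+\}\).

\subsection{Reserves and best responses}

Consider a bank with debt \(\bar p>0\), external liquidity \(e\), contractual
claims \(\bar z\) and receipts \(z\in[0,\bar z]\). It repays a fraction
\(u\in[0,1]\) early and keeps a reserve \(R=[e+z]_+-\bar pu\ge0\). Its cost is
\[
 \chi\,\mathbb E[\kappa Y-R]_+ +\delta\bar p(1-u),
 \qquad \kappa=\omega+\psi(\bar z-z),
\]
with \(\chi,\delta,\omega>0\) and \(\psi\ge0\). The shock \(Y\) has finite mean
and a continuous survival function \(\overline G\) that falls strictly from one
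to zero on \([0,\infty)\). The derivative of the cost in \(R\) is
\(\delta-\chi\overline G(R/\kappa)\), which is strictly increasing. The bank
therefore holds the feasible reserve closest to \(y_*\kappa\), where
\(y_*=\overline G^{-1}(\min\{1,\delta/\chi\})\). With \(h=\omega y_*\) and
\(\nu=\psi y_*\), its unique best response is
\begin{equation}
 u=\clip\!\left(\frac{e-h+(1+\nu)z-\nu\bar z}{\bar p}\right).
 \label{eq:rule}
\end{equation}
A bank without debt takes the action zero. An equilibrium is a profile in
which each debtor follows \eqref{eq:rule}.

\subsection{Types and kernels}

Types lie in \(I=[0,1]\), with Lebesgue measure. The following assumptions are
in force throughout. The marks \(\bar p,e,h,\nu\) are bounded Borel functions
on \(I\), and \(\bar p,h,\nu\) are nonnegative. The set of debtors
\(A=\{\bar p>0\}\) has positive measure, and
\(0<p_{\min}\le\bar p\le p_{\max}\) on \(A\). The Borel kernel \(P\) satisfies
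\(0\le P\le P_{\max}<\infty\) and
\[
 \int_I P(x,y)\dd y=\one_A(x)\qquad\text{for a.e. }x.
\]
Define three bounded functions by
\[
 a=\frac{e-h}{\bar p},\qquad b=\frac{1+\nu}{\bar p},\qquad
 c=\frac{\nu}{\bar p}\quad\text{on }A,\qquad a=b=c=0\quad\text{off }A.
\]

Fix a sharpening parameter \(\tau\in(0,1]\). For almost every \(x\in A\), the
map \(\theta\mapsto\int[P(x,y)/\tau-\theta]_+\dd y\) is continuous, starts at
\(1/\tau\ge1\) and decreases strictly until it vanishes. It equals one at a
unique \(\theta(x)\ge0\), which is measurable in \(x\). The sharpened kernel is
\[
 P_\tau(x,y)=[P(x,y)/\tau-\theta(x)]_+\quad(x\in A),\qquad
 P_\tau(x,\cdot)=0\quad(x\notin A).
\]
It is bounded by \(P_{\max}/\tau\), and \(P_1=P\). For \(f\in L^2(I)\), the
receipts, the unclipped index and the continuum response are
\begin{equation}
 Kf=\int_I P_\tau(y,\cdot)\bar p(y)f(y)\dd y,\qquad
 U(f)=a+b\,Kf-c\,K\one,\qquad B(f)=\clip U(f).
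 \label{eq:B}
\end{equation}
Contractual claims are \(K\one\), so \(B\) is the rule \eqref{eq:rule} on \(A\)
and zero elsewhere. The graphon equilibrium set is
\(\mathcal E_\tau=\{s\in L^2(I):B(s)=s\}\).

\section{From a kernel to a sampled network}
\label{sec:sampler}

\subsection{The sampling law}

For each \(n\ge2\), fix \(\gamma_n\in(0,\infty]\) and generate a network as
follows. No assumption is made on the dependence between different sizes.

\begin{enumerate}
\item \textit{Types.} Draw \(n\) independent uniform types and relabel them so
that \(x_1\le\dots\le x_n\). Bank \(i\) has the marks of \(x_i\). It is active
if \(x_i\in A\).
\item \textit{Scores.} For active \(i\), put \(q_{ii}=0\) and
\(q_{ij}=P(x_i,x_j)/\sum_{k\ne i}P(x_i,x_k)\) for \(j\ne i\). If the
denominator vanishes, take \(q_{ij}=1/(n-1)\) for \(j\ne i\).
\item \textit{Mean shares.} Put \(w_{ij}=[q_{ij}/\tau-t_i]_+\), where
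\(t_i\ge0\) is the unique threshold with \(\sum_jw_{ij}=1\). Then
\(w_{ii}=0\), and the other entries are the Sparsemax projection of
\((q_{ij}/\tau)_{j\ne i}\) \citep{ma}.
\item \textit{Realised shares.} Given the types, draw the active rows of
\(\Pi\) independently. Row \(i\) is Dirichlet with parameters
\(\gamma_nw_{ij}\) on the support of \((w_{ij})_j\) and is zero off that
support. If \(\gamma_n=\infty\), take \(\Pi=w\). Inactive rows of \(w\) and
\(\Pi\) are zero. Bank \(i\) owes \(\bar p(x_i)\Pi_{ij}\) to bank \(j\).
\end{enumerate}

\subsection{The finite game on the unit interval}

Identify bank \(i\) with the cell \(I_i=((i-1)/n,i/n]\), and a finite profile
with the corresponding step function. Let \(T_n=x_i\) on \(I_i\). For a
function \(f\) on \(I\) and a kernel \(H\) on \(I^2\), write
\[
 f^{(n)}(x)=f(T_nx),\qquad H^{(n)}(x,y)=H(T_nx,T_ny).
\]
Let \(P_n\) and \(W_n\) equal \(n\Pi_{ij}\) and \(nw_{ij}\), respectively, on
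\(I_i\times I_j\). For \(f\in L^2(I)\), set
\begin{equation}
 K_nf=\int_I P_n(y,\cdot)\bar p^{(n)}(y)f(y)\dd y,\qquad
 B_n(f)=\clip\!\big(a^{(n)}+b^{(n)}K_nf-c^{(n)}K_n\one\big).
 \label{eq:Bn}
\end{equation}
Every value of \(B_n\) is a step function. If \(f\) is the step function of a
finite profile \(v\), then \(K_nf\) equals the receipts
\(\sum_j\bar p(x_j)\Pi_{ji}v_j\) on \(I_i\), and \(K_n\one\) gives the realised
contractual claims. Hence
\(\widetilde{\mathcal E}_n=\{v\in L^2(I):B_n(v)=v\}\) is exactly the set of
sorted step profiles of finite equilibria.

\section{Why do equilibria survive sampling?}
\label{sec:results}

Distances in this section are taken in \(L^2(I)\). Both equilibrium sets are
nonempty, as shown at the start of Appendix~\ref{app:proofs}. Sampling enters
the argument only through the quantity
\[
 \Delta_n=\sup_{|f|\le2}\|B_n(f)-B(f)\|_2 .
\]

\begin{proposition}[Uniform approximation of the response]
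\label{prop:response}
If \(\gamma_n\to\infty\), then \(\Delta_n\to0\) almost surely.
\end{proposition}

The proof compares \(W_n\) with \(P_\tau\) in \(L^1\), and \(P_n\) with \(W_n\)
by counting bad rows. The remaining results are deterministic consequences of
\(\Delta_n\to0\), so they all hold on one event of probability one.

\subsection{Limits of finite equilibria}

\begin{theorem}[{\citealp[Theorem~5]{ek-graphon}}]
\label{thm:limit}
If \(\gamma_n\to\infty\), then almost surely
\[
 \sup_{v\in\widetilde{\mathcal E}_n}\dist(v,\mathcal E_\tau)\longrightarrow0 .
\]
In particular, if \(\mathcal E_\tau=\{s_\tau\}\), then
\(\sup_{v\in\widetilde{\mathcal E}_n}\|v-s_\tau\|_2\to0\) almost surely.
\end{theorem}

\subsection{Exact equilibria near a graphon equilibrium}

For \(s^\star\in\mathcal E_\tau\), let \(Z\), \(J\) and \(F\) be the subsets of
\(A\) on which \(s^\star=0\), \(0<s^\star<1\) and \(s^\star=1\). The equilibrium
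has \emph{strict margins} if, for some \(\eta>0\) and almost everywhere,
\begin{equation}
 U(s^\star)\le-\eta\ \text{ on }Z,\qquad
 \eta\le s^\star\le1-\eta\ \text{ on }J,\qquad
 U(s^\star)\ge1+\eta\ \text{ on }F.
 \label{eq:margins}
\end{equation}
Put \(Mf=b\,Kf\), and let \(M_{JJ}\) be the operator \(f\mapsto\one_JMf\) on
\(L^2(J)\). The \emph{interior equation is invertible} if one is not in the
spectrum of \(M_{JJ}\). This holds by convention when \(J\) is null.

\begin{theorem}[{\citealp[Theorem~6]{ek-graphon}}]
\label{thm:persist}
Let \(\gamma_n\to\infty\). Suppose \(s^\star\in\mathcal E_\tau\) has strict
margins and an invertible interior equation. Then almost surely there are
\(v_n\in\widetilde{\mathcal E}_n\) with \(\|v_n-s^\star\|_2\to0\).
\end{theorem}

The proof solves \(f-B(f)=d\) for each small residual \(d\). It then finds a
residual that equals the sampling error at its own solution.

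\begin{corollary}[Hausdorff convergence, as in \citealp{ek-graphon}]
\label{cor:hausdorff}
If \(\gamma_n\to\infty\) and every \(s^\star\in\mathcal E_\tau\) satisfies the
hypotheses of Theorem~\ref{thm:persist}, then almost surely
\(\widetilde{\mathcal E}_n\to\mathcal E_\tau\) in Hausdorff distance.
\end{corollary}

\subsection{Weaker margins and other allocation laws}

This subsection is not needed for the results above. Strict margins exclude
some natural equilibria. If \(A\) is an interval on which \(P_\tau\) and the
marks are continuous, then \(U(s^\star)\) is continuous on \(A\), and
\eqref{eq:margins} forces one of \(Z,J,F\) to fill \(A\). The next result
allows the index to cross the clipping thresholds.

\begin{proposition}[Persistence without a uniform margin]
\label{prop:ties}
Theorem~\ref{thm:persist} and Corollary~\ref{cor:hausdorff} remain true if
strict margins are replaced by the condition that
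\(U(s^\star)(x)\notin\{0,1\}\) for almost every \(x\in A\).
\end{proposition}

\begin{remark}
The Dirichlet law is used only through \eqref{eq:variance} below. All results
therefore hold whenever the active rows of \(\Pi\) are conditionally
independent probability vectors that satisfy this bound with
\(\gamma_n\to\infty\). For example, each debtor may divide its debt equally
over an integer number \(\gamma_n\) of independent draws from its row of \(w\).
\end{remark}

\section{Conclusion}

For bounded kernels and growing concentration, the sampled repayment game can
be compared with its graphon limit without tracking Sparsemax thresholds or
Dirichlet tails. Mean shares depend continuously on the scores in \(L^1\), and
independent rows with vanishing variance rarely err together. Compactness then
identifies the limits of finite equilibria, and a local inverse of the
continuum equation produces exact finite equilibria near nondegenerate ones.

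\begingroup
\small
\begin{thebibliography}{99}

\bibitem[Borgs et~al.(2019)]{bccz}
C.~Borgs, J.~T. Chayes, H.~Cohn and Y.~Zhao.
An \(L^p\) theory of sparse graph convergence I: limits, sparse random graph
models, and power law distributions.
\emph{Transactions of the American Mathematical Society}, 372:3019--3062,
2019. arXiv:1401.2906.

\bibitem[Bramburger et~al.(2024)]{bhw}
J.~J. Bramburger, M.~Holzer and J.~Williams.
Persistence of steady-states for dynamical systems on large networks.
arXiv:2402.09276, 2024.

\bibitem[Crandall and Tartar(1980)]{ct}
M.~G. Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings.
\emph{Proceedings of the American Mathematical Society}, 78:385--390, 1980.

\bibitem[El~Kaissi(2026a)]{ek-finite}
H.~El~Kaissi.
Strategic repayment and latent fragility in financial networks: why banks
delay payments they can make. arXiv:2611.21262, 2026.

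\bibitem[El~Kaissi(2026b)]{ek-graphon}
H.~El~Kaissi.
Strategic repayment on graphons: which payment freezes survive network
sampling. arXiv:2611.38328, 2026.

\bibitem[Martins and Astudillo(2016)]{ma}
A.~F.~T. Martins and R.~F. Astudillo.
From softmax to sparsemax: a sparse model of attention and multi-label
classification. In \emph{International Conference on Machine Learning}, 2016.
arXiv:1602.02068.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188.
Cambridge University Press, 1989.

\bibitem[Parise and Ozdaglar(2023)]{po}
F.~Parise and A.~Ozdaglar.
Graphon games: a statistical framework for network games and interventions.
\emph{Econometrica}, 91(1):191--225, 2023.

\bibitem[Rokade and Parise(2026)]{rp}
K.~Rokade and F.~Parise.
Graphon games with multiple equilibria: analysis and computation.
\emph{Mathematics of Operations Research}, 2026.
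doi:10.1287/moor.2024.0566.

\bibitem[Schauder(1930)]{schauder}
J.~Schauder.
Der Fixpunktsatz in Funktionalr\"aumen.
\emph{Studia Mathematica}, 2:171--180, 1930.

\end{thebibliography}
\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{app:proofs}

We use two classical theorems. If a function of \(n\) independent variables
moves by at most \(k\) when one variable is changed, then it deviates from its
mean by more than \(t\) with probability at most \(2\exp(-2t^2/(nk^2))\)
\citep{mcd}. A continuous self-map of a nonempty closed convex subset of a
Banach space has a fixed point if its image is relatively compact
\citep{schauder}.

The operators \(K\) and \(K_n\) have bounded kernels and so are compact on
\(L^2(I)\). Since clipping is \(1\)-Lipschitz, \(B\) and \(B_n\) are continuous
and send bounded sets to relatively compact sets. Schauder's theorem on
\(\{0\le f\le1\}\) shows that each has a fixed point.

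\subsection{Types, mean shares and noise}

\begin{lemma}[Sorted samples]
\label{lem:sort}
For each bounded Borel \(H\) on \(I^2\), \(\|H^{(n)}-H\|_1\to0\) almost surely.
In particular, this holds for bounded Borel functions of one variable.
\end{lemma}

\begin{proof}
For any bounded Borel \(G\), the average
\(\iint G^{(n)}=n^{-2}\sum_{i,j}G(x_i,x_j)\) has mean \(\iint G+O(1/n)\).
Changing one of the independent draws moves it by \(O(1/n)\). McDiarmid's
inequality and Borel--Cantelli give
\begin{equation}
 \iint G^{(n)}\longrightarrow\iint G\qquad\text{almost surely}.
 \label{eq:lln}
\end{equation}
If \(G\) is the indicator of \([0,\alpha]\times[0,\beta]\), then \(G^{(n)}\) is
the indicator of \([0,\alpha_n]\times[0,\beta_n]\), where \(\alpha_n\) and
\(\beta_n\) are the fractions of types at most \(\alpha\) and \(\beta\). These
tend to \(\alpha\) and \(\beta\) by \eqref{eq:lln}. The lemma thus holds for
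finite linear combinations \(G\) of such indicators, which are dense in
\(L^1\). For such a \(G\), the triangle inequality and \eqref{eq:lln} applied
to \(|H-G|\) give \(\limsup_n\|H^{(n)}-H\|_1\le2\|H-G\|_1\) almost surely. Let
\(G\to H\) along a sequence.
\end{proof}

\begin{lemma}[Thresholding]
\label{lem:sparse}
Let \(f,g\in L^1(I)\) and \(t,\theta\in\mathbb R\). If \(u=[f-t]_+\) and
\(v=[g-\theta]_+\) both have integral one, then \(\|u-v\|_1\le2\|f-g\|_1\).
\end{lemma}

\begin{proof}
By symmetry assume \(t\ge\theta\). Then
\(u-v\le[f-\theta]_+-[g-\theta]_+\le|f-g|\). The integrals are equal, so
\(\|u-v\|_1=2\int[u-v]_+\le2\|f-g\|_1\).
\end{proof}

For an integrable kernel \(D\), we use the following form of the cut norm:
\[
 \|D\|_*=\sup_{|f|,|g|\le1}\iint D(x,y)f(x)g(y)\dd x\dd y\ \le\ \|D\|_1 .
\]

\begin{lemma}[Allocation noise]
\label{lem:noise}
If \(\gamma_n\to\infty\), then \(\|P_n-W_n\|_*\to0\) almost surely.
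\end{lemma}

\begin{proof}
Put \(X_i(\zeta)=\sum_j(\Pi_{ij}-w_{ij})\zeta_j\) for \(\zeta\in[-1,1]^n\), so
that \(|X_i(\zeta)|\le2\). Replace the test functions by their cell averages.
A convex function on a cube is largest at a vertex, so
\[
 \|P_n-W_n\|_*\le\max_{\zeta\in\{-1,1\}^n}\frac1n\sum_{i=1}^n|X_i(\zeta)| .
\]
Condition on the types. An active row has mean \((w_{ij})_j\) and covariances
\((w_{ij}\one_{j=k}-w_{ij}w_{ik})/(\gamma_n+1)\), and an inactive row has
\(X_i=0\). With \(1/\infty=0\), every sign vector therefore satisfies
\begin{equation}
 \mathbb E\big[X_i(\zeta)^2\mid x_1,\dots,x_n\big]\le1/\gamma_n .
 \label{eq:variance}
\end{equation}

Fix \(\varepsilon\in(0,1)\), and call row \(i\) \emph{bad} for \(\zeta\) if
\(|X_i(\zeta)|>\varepsilon\). By Chebyshev's inequality this has probability at
most \(1/(\varepsilon^2\gamma_n)\), and the rows are independent. There are
\(2^n\) sign vectors and \(2^n\) sets of rows. For all \(n\) beyond a
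deterministic bound, the probability that some sign vector has at least
\(\varepsilon n\) bad rows is therefore at most
\[
 4^n(\varepsilon^2\gamma_n)^{-\varepsilon n}\le2^{-n}.
\]
This bound does not depend on the types. By Borel--Cantelli, almost surely and
for all large \(n\), every sign vector has fewer than \(\varepsilon n\) bad
rows. Then \(\|P_n-W_n\|_*\le\varepsilon+2\varepsilon\). Let
\(\varepsilon\to0\) along a sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:response}]
We first compare \(W_n\) with \(P_\tau\) row by row, ignoring a null set of
rows. Let \(x\in I_i\), and suppose that \(x\) and \(x_i\) both lie in \(A\).
Put \(p=P(x,\cdot)\). Let \(r\) be \(P^{(n)}(x,\cdot)\) with its value on
\(I_i\) set to zero, and let \(q\) equal \(nq_{ij}\) on \(I_j\). Both \(p\) and
\(q\) are probability densities. Also \(r=(\int r)\,q\), even when the
denominator of the scores vanishes. Hence
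\[
 \|q-r\|_1=\Big|1-\int r\Big|\le\|p-r\|_1,
 \qquad\text{so}\qquad \|q-p\|_1\le2\|r-p\|_1 .
\]
Since \(W_n(x,\cdot)=[q/\tau-nt_i]_+\) and
\(P_\tau(x,\cdot)=[p/\tau-\theta(x)]_+\), Lemma~\ref{lem:sparse} bounds the
\(L^1\) distance between these rows by \(4\|r-p\|_1/\tau\). That distance is
one if exactly one of \(x,x_i\) lies in \(A\), and zero if neither does.
Integrating over \(x\) gives
\[
 \|W_n-P_\tau\|_1\le
 \frac4\tau\Big(\|P^{(n)}-P\|_1+\frac{P_{\max}}n\Big)
 +\|\one_A^{(n)}-\one_A\|_1 .
\]
Lemmas~\ref{lem:sort} and~\ref{lem:noise} now give \(\|P_n-P_\tau\|_*\to0\)
almost surely. By Lemma~\ref{lem:sort}, the sampled versions of
\(\bar p,a,b,c\) also converge in \(L^1\) almost surely.

Let \(|f|\le2\). In \(K_nf\), replace first \(P_n\) by \(P_\tau\) and then
\(\bar p^{(n)}\) by \(\bar p\). The rows of \(P_\tau\) have mass at most one,
so
\[
 \|K_nf-Kf\|_1\le2p_{\max}\|P_n-P_\tau\|_*+2\|\bar p^{(n)}-\bar p\|_1 .
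\]
The functions \(b^{(n)}\) and \(Kf\) are uniformly bounded. Therefore
\[
 b^{(n)}K_nf-b\,Kf=b^{(n)}(K_nf-Kf)+(b^{(n)}-b)Kf
\]
tends to zero in \(L^1\), uniformly in \(f\). The same holds for
\(c^{(n)}K_n\one-c\,K\one\) and \(a^{(n)}-a\). Clipping is \(1\)-Lipschitz and
takes values in \([0,1]\), so
\(\Delta_n^2\le\sup_{|f|\le2}\|B_n(f)-B(f)\|_1\to0\).
\end{proof}

\subsection{Convergence and persistence}

From now on, fix a realisation with \(\Delta_n\to0\).

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Choose any \(v_n\in\widetilde{\mathcal E}_n\). Then
\(\|v_n-B(v_n)\|_2\le\Delta_n\). By compactness, every subsequence has a
further subsequence along which \(B(v_n)\) converges to some \(s\). Along it
\(v_n\to s\), and continuity gives \(B(s)=s\). Hence
\(\dist(v_n,\mathcal E_\tau)\to0\) for every choice of the \(v_n\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persist}]
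The kernel of \(M\) is bounded, so \(\|Mu\|_\infty\le C\|u\|_2\) for some
\(C>0\). Put \(L=\one_JM\) on \(L^2(I)\). By \eqref{eq:margins}, a change of at
most \(\eta\) in the index leaves each type in its clipping region. Thus
\[
 B(s^\star+u)=s^\star+Lu\qquad\text{whenever }\|u\|_2\le\eta/C .
\]
On \(L^2(J)\oplus L^2(I\setminus J)\), the operator \(\Id-L\) is triangular with
diagonal blocks \(\Id-M_{JJ}\) and \(\Id\). It therefore has a bounded inverse
\(V\). For all \(d\) with small enough \(L^2\) norm, the profile
\(f_d=s^\star+Vd\) satisfies
\begin{equation}
 f_d=B(f_d)+d .
 \label{eq:residual}
\end{equation}

Consider the nonempty closed convex set
\[
 \mathcal D_n=\{d\in L^2(I):|d|\le1,\ \|d\|_2\le\Delta_n\}.
\]
For large \(n\), \eqref{eq:residual} holds on \(\mathcal D_n\) and shows that
\(|f_d|\le2\) there. By the definition of \(\Delta_n\), and because responses
lie in \([0,1]\), the map
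\[
 d\longmapsto B_n(f_d)-B(f_d)
\]
sends \(\mathcal D_n\) into itself. It is continuous with relatively compact
image, so it has a fixed point \(d\). Then \(B_n(f_d)=B(f_d)+d=f_d\). Thus
\(f_d\in\widetilde{\mathcal E}_n\), and
\(\|f_d-s^\star\|_2\le\|V\|\Delta_n\to0\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hausdorff}]
The set \(\mathcal E_\tau=B(\mathcal E_\tau)\) is closed and relatively
compact, hence compact. On it, the \(1\)-Lipschitz functions
\(\dist(\cdot,\widetilde{\mathcal E}_n)\) tend to zero pointwise by the
preceding proof, and therefore uniformly. Theorem~\ref{thm:limit} gives the
other direction.
\end{proof}

\subsection{The extension to weaker margins}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Keep \(C\), \(L\) and \(V\) as above. The Schauder step needs only a continuous
map \(d\mapsto f_d\), defined near zero, that satisfies \eqref{eq:residual} and
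\(f_0=s^\star\). To construct it, put
\[
 N(u)=B(s^\star+u)-s^\star-Lu,\qquad
 E_\rho=\{x\in A:\dist(U(s^\star)(x),\{0,1\})\le C\rho\}.
\]
If \(\|u\|_2,\|u'\|_2\le\rho\), then \(N(u)\) and \(N(u')\) vanish off
\(E_\rho\), and \(|N(u)-N(u')|\le2C\|u-u'\|_2\) on \(E_\rho\). So \(N\) has
Lipschitz constant at most \(2C|E_\rho|^{1/2}\) on the ball of radius \(\rho\).
The hypothesis gives \(|E_\rho|\to0\) as \(\rho\to0\). Choose \(\rho>0\) so that
this constant is at most \(1/(2\|V\|)\).

Since \(N(0)=0\), for \(\|d\|_2\le\rho/(2\|V\|)\) the map
\(u\mapsto V(d+N(u))\) is a \(\tfrac12\)-contraction of the ball. Its fixed
point \(u_d\) satisfies \(u_0=0\) and
\(\|u_d-u_{d'}\|_2\le2\|V\|\,\|d-d'\|_2\). The identity
\(u_d-Lu_d-N(u_d)=d\) is \eqref{eq:residual} for \(f_d=s^\star+u_d\). The
Schauder step gives a finite equilibrium within \(2\|V\|\Delta_n\) of
\(s^\star\) for large \(n\), and the proof of Corollary~\ref{cor:hausdorff} is
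unchanged.
\end{proof}

\end{document}
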